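# Robust Cooperative Multi-armed Bandits: From Static to Mobile Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, and Chen (2025) give a regret bound for $V$ cooperating bandit agents that is independent of the amount of reward corruption, provided that at most a fraction $\alpha<1/2$ of the agents are corrupted. Their analysis needs the corrupted set to stay fixed within each epoch. We determine how far such a guarantee extends when the adversary holds $\alpha V$ agents at a time and may exchange one agent for another $B$ times.

We first construct an attack that imitates an uncorrupted run. It forces linear regret on every algorithm with their regret bound, using $O(\ln^2(VT))$ moves. We then show that, for fixed $\alpha$, the optimal individual regret has order $\sum_k(\ln T+B)/(V\Delta_k)$.

At the critical scale $B=b\ln T$ we find the leading constant. For small gaps and many agents, the least possible regret of a tolerant algorithm when no attack occurs is the Lai–Robbins regret, divided by $V$ and multiplied by
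$$\Phi_\alpha(b)=\inf_{\lambda>0}\,(1+\lambda b)\Big(1+\frac{\alpha}{(1-\alpha)(1-e^{-\lambda})}\Big).$$
Finally, for two arms, the worst-case cost of a move grows as $\frac{1}{1-2\alpha}\ln\frac1{1-2\alpha}$ when $\alpha\to1/2$.

## 1 Introduction

In a cooperative multi-armed bandit, $V$ agents play the same $K$ arms and share their observations. Ideally, each agent bears a $1/V$ share of the regret of a lone learner. Much recent work asks whether this gain survives attacks.

One line of work limits the total amount $C$ of reward corruption and obtains an additive regret of $C/V$. Hu, Wang, and Chen (2025) also limit *where* corruption occurs. When at most a fraction $\alpha<1/2$ of the agents are attacked, the bound for their algorithm DeMABAR does not depend on $C$. Its leading term on the complete graph is $\sum_k\ln^2(VT)/((1-2\alpha)V\Delta_k)$.

Their proof indexes the corrupted set by the epoch. The adversary may therefore relocate, but only at times set by the algorithm. In a long-running system, machines are compromised and repaired at times that the learner does not choose. This raises the question:

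*How much regret does one move of the adversary cost?*

We answer it with matching lower and upper bounds, summarized in Table 1.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Corrupted set fixed within epochs (Hu, Wang, and Chen 2025) | – | $O\big(\sum_k\frac{\ln^2T}{\varepsilon V\Delta_k}\big)$, leading term |
| $B$ moves, fixed $\alpha$ | $\Omega\big(\sum_k\frac{\ln T+B}{V\Delta_k}\big)$ | same order |
| $B\ge\ln T$ moves, $K=2$, $\alpha\ge\frac13$ | $\Omega\big(\min\{\Delta T,\frac{B\ln(1/\varepsilon)}{\varepsilon V\Delta}\}\big)$ | same order |
| $b\ln T$ moves tolerated, no attack occurs | $(1-o(1))\,\Phi_\alpha(b)\sum_k\frac{\ln T}{2V\Delta_k}$ | same constant |

*Table 1: Individual regret on the complete graph for large $T$, with $\varepsilon=1-2\alpha$. The lower bounds use Bernoulli arms with small gaps. The $o(1)$ vanishes as the gaps shrink and $V$ grows.*

Our contributions are as follows.

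- **An attack with few moves.** Without seeing the current actions, an adversary can hide the best arm with $O(\Delta^2/\alpha)$ moves per pull of that arm (Theorem 1). No algorithm can therefore keep the regret of DeMABAR if the fraction $\alpha$ is bounded per round instead of per epoch.
- **The leading constant.** We prove a lower bound with constant $\Phi_\alpha(b)$ (Theorem 2) and design a sequential filter that attains it (Theorem 5).
- **The regret under attack.** We determine its order for fixed $\alpha$, and for two arms also as $\alpha\to1/2$ (Theorems 3 and 4). The factor $1/(1-2\alpha)$ must then grow by a logarithm.

## 2 Related Work

**Bandits with a corruption budget.** This model is due to Lykouris, Mirrokni, and Paes Leme (2018). The algorithm of Gupta, Koren, and Talwar (2019) underlies the cooperative methods of Ghaffari et al. (2024) and Hu and Chen (2025); see also Shi (2026). Their bounds grow linearly with $C$, which is unrestricted here. Liu and Shroff (2019) showed that an attacker who sees the pulled arm can defeat low-regret algorithms cheaply. Corollary 1 has a similar form, but our attacker does not see the current actions and never controls most of the agents.

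**A fixed set of faulty agents.** Vial, Shakkottai, and Srikant (2021), Mitra et al. (2022), and Zhu et al. (2023) study bandits with a fixed Byzantine set. Mallick and Chebolu (2026) find exact testing exponents, also for static faults.

**Mobile faults.** Mobile adversaries were introduced in cryptography by Ostrovsky and Yung (1991). With unlimited moves, our model resembles per-sample contamination, where small gaps cannot be identified (Altschuler, Brunel, and Malek 2019). We know of no earlier regret bounds in terms of the number of moves.

**Techniques.** Making two contaminated laws coincide is a standard argument in Huber's model (see Chen, Gao, and Ren 2018). Our attacks do so repeatedly by steering the learner's posterior, an idea familiar from Aumann and Maschler (1995). The final change of measure is that of Lai and Robbins (1985). Our filter borrows the reflecting barrier of Page (1954), and its sampling rule is in the spirit of Chernoff (1959) and Lai et al. (2011). Theorem 4 combines median-of-means estimation (Nemirovsky and Yudin 1983) with arm elimination (Even-Dar, Mannor, and Mansour 2006).

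## 3 Preliminaries

### 3.1 Problem Setup

**Cooperative bandits.** There are $V$ agents on a complete graph, $K$ arms, and $T$ rounds. Rewards lie in $[0,1]$ and are independent across agents, arms, and rounds. Arm $k$ has a fixed distribution with mean $\mu_k$ and gap $\Delta_k=\mu_*-\mu_k$, where $\mu_*=\max_k\mu_k$. If agent $i$ pulls arm $k$ a total of $n_{i,T}^k$ times, its regret is
$$R_i(T)=\sum_k\Delta_k\,\mathbb E[n^k_{i,T}].$$
All agents follow the algorithm, and the regret of every agent counts.

**Mobile corruption.** Let $0<\alpha<1/2$, with $f=\alpha V$ an integer. Round $t$ proceeds as follows.

1. The adversary chooses a set $Z_t$ of $f$ agents, which it *holds*.
2. The environment draws a reward vector for each agent.
3. The adversary sees all these vectors. It may replace those of the held agents by arbitrary vectors in $[0,1]^K$.
4. Each agent pulls an arm, observes the corresponding entry, and may broadcast.

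The adversary knows the instance and the history. It is *$B$-mobile* if $\sum_t|Z_{t+1}\setminus Z_t|\le B$ on every run. The case $B=0$ is the corruption setting of Hu, Wang, and Chen with a fixed corrupted set. Algorithms know $T$, $\alpha$, and $B$. Our lower bounds allow unlimited communication and shared randomness.

**Tolerance and clean regret.** Given $B=B(T)$, an algorithm is *$B$-tolerant* if, on each fixed instance, its worst regret over agents and $B$-mobile adversaries is at most $T^{o(1)}$. A run is *clean* if no reward is altered. We write $R_i^0(T)$ for the regret in a clean run and $\bar R^0(T)$ for its average over the agents.

### 3.2 Notation

Let $\varepsilon=1-2\alpha$. Sums involving $1/\Delta_k$ range over suboptimal arms, and $\mathrm{kl}$ is the Bernoulli relative entropy. The *view* consists of the algorithm's random bits, actions, and observations so far. Define
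$$\rho_\alpha(\lambda)=\Big(1+\frac{\alpha}{(1-\alpha)(1-e^{-\lambda})}\Big)^{-1},\qquad \Phi_\alpha(b)=\inf_{\lambda>0}\frac{1+\lambda b}{\rho_\alpha(\lambda)}.$$
For $b>0$ the infimum is attained, since the ratio diverges as $\lambda\to0$ and as $\lambda\to\infty$.

## 4 Lower Bounds

All proofs are in the Appendix.

### 4.1 Imitating a Clean Run

The adversary places itself at random and tracks the learner's posterior on its location. It distorts the held agents so that, averaged over this posterior, the best arm looks exactly like a worse one. Each pull of that arm leaks a little about the location. The adversary moves only as often as needed to keep the posterior spread out.

**Theorem 1.** *Consider any algorithm and a Bernoulli instance $\mu$ with means in $[1/4,1/2]$. Let $0<\Delta_k\le\alpha/64$, and let $N_k$ be the expected total number of pulls of arm $k$ in a clean run. Let $\mu'$ be the instance in which arm $k$ is raised to $\mu_*+\Delta_k$. If $B\ge384\,\Delta_k^2N_k/\alpha$, then some $B$-mobile adversary forces, on $\mu'$,*
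$$R_i(T)\ge\Delta_k\,(T/2-N_k)\qquad\text{for every agent } i.$$

**Corollary 1.** *Fix $\alpha$ and an instance as in Theorem 1 whose gaps are all at most $\alpha/64$. For large $T$:*

1. *Every $B$-tolerant algorithm has $\bar R^0(T)\ge\frac{\alpha B}{384V}\sum_k\frac1{\Delta_k}$.*
2. *Every algorithm with clean regret $O(\ln^2(VT)/V)$ on $\mu$ has linear regret on $\mu'$ against an adversary that makes $O(\ln^2(VT))$ moves.*

**Remark 1.** The Lai–Robbins bound, applied to the pooled pulls, supplies the $\ln T$ term in the second row of Table 1. Part 2 does not contradict Hu, Wang, and Chen, because our adversary moves inside epochs. It shows that no algorithm with their bound can dispense with a restriction on movement.

### 4.2 The Leading Constant

The adversary need not imitate the clean run perfectly. It only needs a clean-looking run to have probability about $1/T$. It thus has two resources, $B$ moves and $\ln T$ units of log-likelihood. The next attack balances them.

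**Theorem 2.** *Fix $\alpha\in(0,1/2)$, $b>0$, and $\xi>0$. There is $\Delta_0>0$ with the following property. For every Bernoulli instance with means in $[1/2-\Delta_0,1/2]$ and every sufficiently large $V$, each $\lfloor b\ln T\rfloor$-tolerant algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\bar R^0(T)}{\ln T}\ge(1-\xi)\,\frac{\Phi_\alpha(b)}{V}\sum_k\frac1{2\Delta_k}.$$

**Remark 2.** We have $\Phi_\alpha(0)=1/(1-\alpha)$. With $\kappa=\alpha/(1-\alpha)$, expanding around $\lambda=0$ gives
$$\Phi_\alpha(b)=\kappa b+\sqrt{2\kappa(2+\kappa)b}+O(1)\qquad(b\to\infty).$$
So when moves are plentiful, tolerating one more costs as much exploration as increasing $\ln T$ by $\alpha/(1-\alpha)$ in the Lai–Robbins bound. For $\alpha=1/3$, tolerating $\ln T$ moves raises the constant from $1.5$ to about $3.37$.

### 4.3 Regret Under Attack

When $\alpha$ is close to $1/2$, one uncorrupted agent can be hidden among about $1/\varepsilon$ corrupted ones. Finding it takes about $\ln(1/\varepsilon)/\Delta^2$ rounds, and a single move restarts the search.

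**Theorem 3.** *There is a universal $c>0$ such that the following holds. Let $\alpha\ge1/3$, $B\ge\varepsilon V$, and $0<\Delta\le c$. For every algorithm and agent $i$, on one of the Bernoulli instances $(\frac12,\frac12\pm\Delta)$, some $B$-mobile adversary forces*
$$R_i(T)\ge c\,\min\Big\{\Delta T,\ \frac{B\ln(1/\varepsilon)}{\varepsilon V\Delta}\Big\}.$$
*This adversary never looks at the agents' actions.*

## 5 Algorithm

### 5.1 Order-Optimal Regret Under Attack

DeMABAR trims one average per agent, so a brief intrusion can spoil that agent's whole epoch. Shorter blocks limit the damage.

The routine $\mathrm{Estimate}(k,\gamma)$ has all agents pull arm $k$ for $J$ blocks of $\ell$ rounds, where
$$\ell=\Big\lceil\frac{\ln(16/\varepsilon)}{2\gamma^2}\Big\rceil,\qquad J=\Big\lceil\frac{4B+48\ln T}{\varepsilon V}\Big\rceil.$$
It returns a median of the $VJ$ block averages.

*Block elimination* runs in epochs $m=1,2,\dots$. It calls $\mathrm{Estimate}(k,2^{-m})$ for each surviving arm and discards the arms whose estimates are more than $2\cdot2^{-m}$ below the largest. Each agent broadcasts once per epoch.

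**Theorem 4.** *Block elimination uses $O(V\ln T)$ broadcasts. Against every $B$-mobile adversary, each agent has*
$$R_i(T)=O\bigg(\ln\frac2\varepsilon\,\Big(1+\frac{\ln T+B}{\varepsilon V}\Big)\sum_k\frac1{\Delta_k}\bigg).$$

### 5.2 Attaining the Leading Constant

Algorithm 1 guesses the best arm, certifies the guess, and commits to it. To *fall back* means to run block elimination for all remaining rounds.

> **Algorithm 1: Certify, then commit**
>
> **Input:** $B=\lfloor b\ln T\rfloor$ and a minimizer $\lambda$ in the definition of $\Phi_\alpha(b)$. Set $\delta=(\ln T)^{-1/4}$.
>
> 1. Each agent pulls each arm $\lceil(\ln T)^{3/4}\rceil$ times. Let $\hat\mu_k$ be the pooled averages, $a\in\arg\max_k\hat\mu_k$, and $\theta=\hat\mu_a-3\delta$.
> 2. If $\mathrm{Estimate}(a,\delta)<\theta+\delta$, fall back.
> 3. For each $k\ne a$, set $d_k=\theta-\hat\mu_k-\delta$. If $d_k<\delta$, fall back. Otherwise run $\mathrm{Filter}(k,\theta,d_k)$, and fall back if it has not stopped after $\ln^2T$ rounds.
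> 4. All agents pull $a$ until the end.

> **Algorithm 2: $\mathrm{Filter}(k,\theta,d)$**
>
> Set $S=0$ and $x_j=0$ for every agent $j$. Draw a common uniformly random order for breaking ties. Set
> $$w=(1-\alpha)e^{-\lambda},\qquad H=\frac{\ln T+(\lambda+4d)(B+1)}{\rho_\alpha(\lambda)}+4dV.$$
> While $S<H$:
>
> 1. The agent $j$ with the smallest $x_j$ pulls $k$ and broadcasts its observation $r$. The others pull $a$.
> 2. Set $\zeta=4d(\theta-r)-2d^2$, $\;S\leftarrow S+\zeta$, and $x_j\leftarrow\max\{x_j+\zeta,\ \ln w\}$.
> 3. If $\min_ix_i>0$, subtract this minimum from every $x_i$.

**Filtering mechanism.** The sum $S$ measures the evidence that $\mu_k<\theta$. No observation is discarded. Robustness comes from the choice of who samples next.

Always asking the agent with the lowest score makes all agents contribute equally, so a fixed corrupted set supplies only an $\alpha$ share of the progress. If $\mu_k\ge\theta$, however, an uncorrupted agent's score could sink without limit, and one move could erase this whole deficit. The floor $\ln w$ limits the benefit of a move to about $\lambda$ units of log-likelihood.

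**Theorem 5.** *For every $V$, $\alpha$, and $b>0$, Algorithm 1 has regret $O(\ln^2T)$ on each fixed instance, uniformly over $\lfloor b\ln T\rfloor$-mobile adversaries. In particular it is tolerant. If the best arm is unique, every agent satisfies*
$$\limsup_{T\to\infty}\frac{R_i^0(T)}{\ln T}\le\frac{\Phi_\alpha(b)}V\sum_k\frac{1+4\Delta_k/\lambda}{2\Delta_k}.$$

**Remark 3.** The value $\lambda$ depends only on $\alpha$ and $b$. The ratio between the bounds of Theorems 2 and 5 therefore tends to $1$ as the gaps shrink and $V$ grows.

## 6 Conclusion

Regret bounds that ignore the amount of corruption remain possible against a mobile adversary, but each tolerated move must be paid for in exploration. For fixed $\alpha$, logarithmic regret is possible exactly when $B=O(\ln T)$, and $\Phi_\alpha$ gives the trade-off at that scale.

Our constant is sharp for the clean regret, in the limit of small gaps and many agents. We have not determined the constant for small $V$ or under the worst attack. Networks with a separate corruption limit in each neighborhood also remain open.

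## Appendix A: Auxiliary Lemmas

Each attack makes a Bernoulli arm of mean $\nu'=\nu+d$ look like one of mean $\nu$, where $d>0$ and $\nu,\nu'\in[1/4,3/4]$. For a bit $X$, put
$$Y=\frac{d\,(X-\nu)}{\nu(1-\nu)}.$$
Then $1+Y$ is the likelihood ratio of $\mathrm{Ber}(\nu')$ to $\mathrm{Ber}(\nu)$, and $|Y|\le4d$. Under $\mathrm{Ber}(\nu)$ we have $\mathbb EY=0$ and $\sigma^2:=\mathbb EY^2=d^2/(\nu(1-\nu))\le6d^2$.

For a group $G$ of agents, let $P=\mathrm{Ber}(\nu)^{\otimes G}$ and $Y_A=\prod_{j\in A}Y_j$ for $A\subseteq G$. The $Y_A$ are orthogonal under $P$, with $\mathbb EY_A^2=\sigma^{2|A|}$.

**Lemma 1.** *Let $\pi$ be a law on subsets of $G$ under which each agent is included with positive probability. Let $m_A=\pi\{Z:Z\cap A\neq\emptyset\}$, and define*
$$c_{Z,A}=\begin{cases}1&A\cap Z=\emptyset,\\-(1-m_A)/m_A&\text{otherwise,}\end{cases}\qquad L_Z=\sum_{A\subseteq G}c_{Z,A}Y_A.$$
*Suppose $L_Z\ge0$ for all $Z$ in the support of $\pi$. Then:*

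1. *$L_ZP$ is a probability law whose coordinates outside $Z$ are i.i.d. $\mathrm{Ber}(\nu')$.*
2. *If $Z\sim\pi$ and then $X\sim L_ZP$, the law of $X$ is $P$.*
3. *Given the coordinates of $X$ in a set $O$, the posterior probability of $Z$ is $\pi(Z)\sum_{A\subseteq O}c_{Z,A}Y_A$.*

*Proof.* Integrating out a coordinate under $P$ removes every $Y_A$ that contains it. Integrating out $Z$ leaves $\prod_{j\notin Z}(1+Y_j)$, which proves part 1. Part 2 holds because $\sum_Z\pi(Z)c_{Z,A}=0$ for $A\ne\emptyset$. Part 3 is Bayes' rule. ∎

By part 1, an adversary holding $Z$ can produce the law $L_ZP$ when the true mean is $\nu'$. It reads the entries outside $Z$ and draws the remaining ones from their conditional law.

**Lemma 2.** *Let $b>0$, let $\lambda$ attain $\Phi=\Phi_\alpha(b)$, and put $\rho=\rho_\alpha(\lambda)$ and $\eta=1-\alpha$. Then $0<\rho<\eta$ and*
$$\int_\eta^1\frac{\rho\,dq}{q(q-\rho)}=\lambda,\qquad\int_\eta^1\frac{dq}{(q-\rho)^2}=\frac\Phi b,\qquad\rho-\frac{\lambda b}\Phi=\frac1\Phi.$$

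*Proof.* The definition of $\rho_\alpha$ gives $\rho<\eta$ and rearranges to $e^\lambda=\eta(1-\rho)/(\eta-\rho)$. This is the first identity. Differentiating it gives
$$\frac1{\rho_\alpha'(\lambda)}=\frac1{\eta-\rho}-\frac1{1-\rho},$$
which is the second integral. At the minimizer, $b\rho=(1+\lambda b)\rho_\alpha'(\lambda)$, so $\rho_\alpha'(\lambda)=b/\Phi$. The last identity restates $\rho\Phi=1+\lambda b$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 1 and Corollary 1

Take $\nu=\mu_k$ and $d=2\Delta_k$. Split the agents into $f$ groups of size at most $2/\alpha$. The adversary holds one agent in each group, treats the groups independently, and alters only arm $k$. We first ignore the limit on moves.

Consider a group of size $g$. Let $p_j$ be the probability, given the view, that $j$ is the held agent. Initially $p$ is uniform. We maintain $p_j\ge1/(2g)$ at the start of every round.

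**Imitation.** Apply Lemma 1 with $\pi(\{j\})=p_j$. Put $y=4d$, so that $gy\le1/4$. Since $|c_{\{j\},A}|\le2g$,
$$L_{\{j\}}\ge(1-y)^g-2gy(1+y)^g\ge\tfrac34-\tfrac12e^{1/4}>0.$$
Given the view and the current actions, the entries for arm $k$ are thus i.i.d. $\mathrm{Ber}(\mu_k)$. The posterior remains a product over groups. By induction, the view has the law of a clean run on $\mu$.

**Leakage.** Let $O$ be the set of agents in the group who pull $k$, and let $p'$ be the new posterior. Then $\mathbb Ep'=p$. For $A\ne\emptyset$,
$$\sum_jp_j^2c_{\{j\},A}^2\le\sum_{j\notin A}p_j^2+\sum_{j\in A}\frac{p_j^2}{m_A^2}\le2.$$
Part 3 of Lemma 1 and orthogonality give
$$\mathbb E\|p'\|^2-\|p\|^2=\mathbb E\|p'-p\|^2\le2\big((1+\sigma^2)^{|O|}-1\big)\le24d^2|O|,$$
where we used $g\sigma^2\le1$.

**Moves.** While some $p_j<1/(2g)$, choose $i$ with $p_i>1/g$. Shift mass from $i$ to $j$ until $p_j=1/(2g)$ or $p_i=1/g$. To shift mass $x$, the adversary moves to $j$ with probability $x/p_i$ if it currently holds $i$. This costs $x$ moves in expectation and lowers $\|p\|^2$ by at least $x/g$.

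The quantity $\|p\|^2$ starts at its minimum. Summing over rounds and groups, the expected number of moves is therefore at most
$$\frac2\alpha\cdot24d^2N_k=\frac{192\,\Delta_k^2N_k}\alpha\le\frac B2.$$
Let the adversary abandon the attack rather than exceed $B$ moves. By Markov's inequality, with probability at least $1/2$ it never does so. On $\mu'$, each pull of an arm other than $k$ costs at least $\Delta_k$. Hence $R_i(T)\ge\Delta_k(T/2-N_k)$.

For Corollary 1, note that $V\bar R^0(T)=\sum_k\Delta_kN_k$. A tolerant algorithm has $N_k\le T^{o(1)}$, so the theorem forces $N_k>\alpha B/(384\Delta_k^2)$ for large $T$. This gives part 1. In part 2, $N_k=O(\ln^2(VT))$ and the theorem applies directly. ∎

### B.2 Proof of Theorem 2

We may assume $\xi<1/2$, and it suffices to prove the bound with the factor $1-O(\xi)$. Choose $\alpha'<\alpha$ with $\Phi:=\Phi_{\alpha'}(b)\ge(1-\xi)\Phi_\alpha(b)$. Take $\lambda,\rho,\eta$ from Lemma 2 for $\alpha'$.

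Fix a suboptimal arm $k$, and set $\nu=\mu_k$, $d=(1+\xi)\Delta_k$, and $I=2d^2$. Below, $\Delta_0$ is small, and the constants in $O(\Delta_0)$ depend only on $\alpha'$ and $b$.

**A chain for one agent.** The state is a number $q\in[\eta,1-4d]$ together with a label, *marked* or *unmarked*. Initially $q=\eta$, and the agent is unmarked with probability $\eta$.

For a bit $X$, let $q'=q+(q-\rho)Y$, which lies in $[(\rho+\eta)/2,1)$. Write $P=\mathrm{Ber}(\nu)$. One step has three parts.

1. Draw $X$ with probability $P(X)\,q'/q$ if the agent is unmarked, and $P(X)\,(1-q')/(1-q)$ if it is marked.
2. If $q'>1-4d$, mark an unmarked agent with probability $1-(1-4d)/q'$. If $q'<\eta$, unmark a marked agent with probability $(\eta-q')/(1-q')$.
3. Let the new $q$ be $q'$ clipped to $[\eta,1-4d]$.

Both laws in part 1 sum to one because $\mathbb E_Pq'=q$. By induction and Bayes' rule, the bits are i.i.d. $\mathrm{Ber}(\nu)$, and $q$ is the probability of being unmarked given the past bits.

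An unmarked agent draws from $\mathrm{Ber}(\nu'-\rho d/q)$. Let $\Lambda_m$ be the log-likelihood ratio of these laws to $\mathrm{Ber}(\nu')$, summed over the unmarked steps among the first $m$. Let $U_m$ count the markings in the first $m$ steps.

**Lemma 3.** *Almost surely, $U_m/m\to I\,(b/\Phi+O(\Delta_0))$ and $\Lambda_m/m\to I\,(1/\Phi+O(\Delta_0))$.*

*Proof.* In every state, the bit $0$ has probability at least $1/4$ and gives $q'\le q-(\eta-\rho)d$. A bounded run of zeros thus brings $q$ to $\eta$, and one further zero removes any mark with a fixed positive probability. So the return times to $(\eta,\text{unmarked})$ have geometric tails. By the renewal–reward theorem, both ratios converge almost surely to constants. Their increments are bounded, so it suffices to compute the limits of their expectations.

The expected total downward clipping of $q$ is $u_m:=\mathbb EU_m$. Apart from clipping, $q$ is a martingale, and it is bounded. The expected total upward clipping is therefore $u_m+O(1)$.

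Let $\Psi$ be smooth on $[(\rho+\eta)/2,1]$ with $\Psi'(\eta)=0$. Clipping occurs only within $4d$ of $\eta$ or of $1$. Expanding the bounded quantity $\mathbb E\Psi(q_m)-\Psi(q_0)$ step by step gives
$$I\sum_{l<m}\mathbb E\big[(q_l-\rho)^2\Psi''(q_l)\big]=\Psi'(1)\,u_m+O(\Delta_0)(Im+u_m)+O(1).\tag{1}$$

First take $\Psi''=(q-\rho)^{-2}$. Lemma 2 gives $\Psi'(1)=\Phi/b$, so
$$u_m=Im\,(b/\Phi+O(\Delta_0))+O(1).$$

Next take $\Psi''=\rho/(q(q-\rho))$. Now $\Psi'(1)=\lambda$ and $(q-\rho)^2\Psi''=\rho-\rho^2/q$. By (1) and Lemma 2,
$$I\sum_{l<m}\mathbb E\frac{\rho^2}{q_l}=Im\Big(\rho-\frac{\lambda b}\Phi+O(\Delta_0)\Big)+O(1)=Im\Big(\frac1\Phi+O(\Delta_0)\Big)+O(1).$$
Given the past bits, the expected increment of $\Lambda$ is
$$q\,\mathrm{kl}(\nu'-\rho d/q,\ \nu')=(1+O(\Delta_0))\,I\rho^2/q.$$
This proves the second limit. ∎

Choose $\Delta_0$ so small that the two limits are at most $(1+\xi/2)Ib/\Phi$ and $(1+\xi/2)I/\Phi$.

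**An auxiliary run.** Give each agent an independent copy of the chain. It advances whenever that agent pulls arm $k$, and its bit is the reward. Call the law of this run $\widetilde{\mathbb P}$.

Under $\widetilde{\mathbb P}$, the view has the clean law. Conditioning on the view fixes only a prefix of each agent's bits. Given the view, agents are thus marked independently, each with probability at most $\alpha'$.

Call a round *crowded* if more than $f$ agents are marked at its start. By Hoeffding's inequality, a round is crowded with probability at most $\tau=e^{-2(\alpha-\alpha')^2V}$, given the view and the current actions.

**The attack.** Now let arm $k$ have true mean $\nu'=\mu_*+\xi\Delta_k$. The adversary initializes the chains in the same way and updates them from the observed bits by parts 2 and 3.

Before each round, it exchanges held unmarked agents for unheld marked agents for as long as possible. For each held marked agent, it draws the entry for arm $k$ from the marked law. It changes nothing else, and it abandons the attack rather than exceed $B$ moves. Call the resulting law $\mathbb P'$.

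Each marking causes at most one move, and there are at most $V$ initial marks. Until the attack is abandoned, the transition rules of $\widetilde{\mathbb P}$ and $\mathbb P'$ differ only at two kinds of pulls of arm $k$:

- Pulls by unmarked agents. Together these contribute the sum of the agents' $\Lambda$ values to $\ln(d\widetilde{\mathbb P}/d\mathbb P')$.
- Pulls by marked agents that are not held. These occur only in crowded rounds and contribute at most $\ln4$ each.

**Change of measure.** Let $N$ be the total number of pulls of $k$, and set $n=\lfloor(1-\xi)\Phi\ln T/I\rfloor$.

Since $V$ is fixed, Lemma 3 controls all divisions of at most $n$ pulls among the agents simultaneously, up to an error $o(n)$. So outside an event of $\widetilde{\mathbb P}$-probability $o(1)$, the condition $N\le n$ implies two bounds. The markings, including the initial ones, number at most $B$. The $\Lambda$ values sum to at most $(1-\xi/2)\ln T$.

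Among the first $n$ pulls, the expected number in crowded rounds is at most $\tau n$. Take $V$ so large that $8\tau\Phi/I\le\xi^2$. By Markov's inequality, this number exceeds $(\xi/8)\ln T$ with probability at most $\xi$.

We obtain an event $\mathcal E\subseteq\{N\le n\}$ on which the attack is never abandoned, such that
$$\widetilde{\mathbb P}(\mathcal E)\ge\widetilde{\mathbb P}(N\le n)-\xi-o(1),\qquad \frac{d\widetilde{\mathbb P}}{d\mathbb P'}\le T^{1-\xi/4}\ \text{ on }\mathcal E.$$
Under $\mathbb P'$, the event $N\le n$ costs each agent at least $\xi\Delta_k(T-n)$. Tolerance gives $\mathbb P'(\mathcal E)\le T^{-1+o(1)}$, and hence $\widetilde{\mathbb P}(\mathcal E)\to0$.

The clean run therefore has $\mathbb EN\ge(1-\xi-o(1))\,n$. Multiply by $\Delta_k/V$ and sum over $k$ to finish the proof. ∎

### B.3 Proof of Theorem 3

Let $s=V-2f=\varepsilon V$, $\nu=1/2-\Delta$, and $d=2\Delta\le1/16$. Fix a set $F$ of $f$ agents.

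On the instance $(\frac12,\nu)$, the adversary holds $F$ throughout and shows these agents $\mathrm{Ber}(\nu')$ rewards on arm 2.

On the instance $(\frac12,\nu')$, it leaves $F$ alone. It splits the other $V-f$ agents into $s$ groups, each of size $g\ge\lfloor(V-f)/s\rfloor\ge2$. It holds all but one *free* agent in each group, which makes $V-f-s=f$ agents in total.

Within a group, let $q_j$ be the probability that $j$ is free, given all past entries for arm 2, whether pulled or not. Start from the uniform law and maintain $\max_jq_j\le2/3$. When $j$ is free, the density in Lemma 1 is
$$L_j=1+Y_j-\sum_{i\ne j}\frac{q_i}{1-q_i}Y_i\ \ge\ 1-16d\ \ge\ 0.$$
So the entries outside $F$ are i.i.d. $\mathrm{Ber}(\nu)$. The view has the same law on both instances as long as moves are unlimited.

Let $D(q)$ be the relative entropy of $q$ from the uniform law. Its expected increase in a round equals the mutual information between the free agent and the new entries. Bounding relative entropy by $\chi^2$ divergence, this is at most
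$$\sum_jq_j\,\mathbb E_P(L_j-1)^2=\sigma^2\sum_i\frac{q_i}{1-q_i}\le3\sigma^2.$$
Whenever $\max_jq_j>2/3$, the adversary redraws the free agent uniformly. This takes at most one move. It resets $D$ to $0$ from a value of at least
$$\mathrm{kl}(2/3,1/g)=\Omega(\ln g)=\Omega(\ln(1/\varepsilon)).$$

Over all groups, the expected number of moves in $t$ rounds is thus $O(s\Delta^2t/\ln(1/\varepsilon))$. This is at most $B/2$ for some $t\le T$ with
$$t=\Omega\big(\min\{T,\ B\ln(1/\varepsilon)/(s\Delta^2)\}\big).$$
After imposing the limit of $B$ moves, the two laws of the view through round $t$ are within total variation $1/2$.

The instances have opposite best arms. In each of the first $t$ rounds, agent $i$'s two error probabilities therefore sum to at least $1/2$. Its two regrets sum to at least $\Delta t/2$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 4

**Lemma 4.** *Given any history, $\mathrm{Estimate}(k,\gamma)$ is within $\gamma$ of $\mu_k$ with probability at least $1-T^{-2}$.*

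*Proof.* Consider the $VJ$ block averages before corruption. They are independent. By Hoeffding's inequality, each misses $\mu_k$ by more than $\gamma$ with probability at most $\varepsilon/8$. By the Chernoff bound, fewer than $\varepsilon VJ/4$ of them miss, except with probability $e^{-\varepsilon VJ/24}\le T^{-2}$.

The adversary touches at most $fJ+B\le(\alpha+\varepsilon/4)VJ$ averages. Since $\alpha+\varepsilon/2=1/2$, more than half of the reported averages are within $\gamma$ of $\mu_k$. So is their median. ∎

There are at most $T$ calls, so all are accurate with probability at least $1-1/T$. In that case an optimal arm always survives, and arm $k$ is discarded by the first epoch with $4\cdot2^{-m}<\Delta_k$. Each agent then pulls it $O(J\ln(16/\varepsilon)/\Delta_k^2)$ times.

Multiplying by $\Delta_k$ and summing gives the regret bound. The failure event adds at most $1$. Block lengths grow geometrically, so there are $O(\ln T)$ epochs. ∎

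### C.2 Proof of Theorem 5

**Lemma 5.** *If $\mu_k\ge\theta$, then against any $B$-mobile adversary, $\mathrm{Filter}(k,\theta,d)$ ever stops with probability at most $1/T$.*

*Proof.* Put $\rho=\rho_\alpha(\lambda)$ and $c=\alpha/(e^\lambda-1)$. Direct substitution gives
$$\frac1{c+1}=\frac\rho{1-\alpha},\qquad c+w=e^{-\lambda}(c+1),\qquad\frac w{c+w}=\rho.\tag{2}$$
Let $\varphi(x)=e^{-\rho x}(c+e^x)/(c+1)$, so that $(\ln\varphi)'(x)=e^x/(c+e^x)-\rho$. By (2), $\varphi$ is minimized at $\ln w$, and $(\ln\varphi)'\ge\rho\alpha/(1-\alpha)$ on $[0,\infty)$.

We have $\zeta\le4d$, and the sampling agent always has $x_j\le0$. Hence all scores stay in $[\ln w,4d]$. At most one score is negative, because an agent with a negative score keeps sampling.

Let $Z$ be the held set and $U$ the number of moves since the filter began. Define
$$M=e^{\rho S-(\lambda+4d)U}\prod_{j\notin Z}\varphi(x_j)\prod_{j\in Z}e^{-\rho x_j}.$$
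Initially $M=1$. We check that $M$ is a supermartingale.

**Case 1: an unheld agent samples.** Hoeffding's lemma and $\mu_k\ge\theta$ give $\mathbb Ee^\zeta\le1$. The floor can only lower $\varphi$, so
$$\mathbb E\big[e^{\rho\zeta}\varphi(\max\{x+\zeta,\ln w\})\big]\le\mathbb E\big[e^{\rho\zeta}\varphi(x+\zeta)\big]=e^{-\rho x}\,\frac{c+e^x\,\mathbb Ee^\zeta}{c+1}\le\varphi(x).$$

**Case 2: a held agent samples.** For every $\zeta$, we have $e^{\rho\zeta}e^{-\rho\max\{x+\zeta,\ln w\}}\le e^{-\rho x}$.

**Case 3: all scores are lowered by $y>0$.** They remain nonnegative, so $\ln M$ changes by at most
$$y\Big(f\rho-(V-f)\frac{\rho\alpha}{1-\alpha}\Big)=0.$$

**Case 4: the adversary moves from $i$ to $j$.** The product over agents is multiplied by
$$\frac{c+e^{x_i}}{c+e^{x_j}}\le\frac{e^{4d}(c+1)}{c+w}=e^{\lambda+4d}.$$
The increase in $U$ cancels this factor.

Now suppose the filter stops. An agent with a negative score contributes a factor of at least $e^{-\lambda}$, by (2). Every other agent contributes at least $e^{-4d\rho}$. Therefore
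$$\ln M\ge\rho H-(\lambda+4d)B-\lambda-4d\rho V\ge\ln T.$$
The maximal inequality for nonnegative supermartingales completes the proof. ∎

**Tolerance.** Steps 1–3 of Algorithm 1 last $O(K\ln^2T)$ rounds. Falling back costs $O(\ln T)$ by Theorem 4.

Suppose the algorithm commits to a suboptimal arm $a$. Then either the estimate in step 2 was inaccurate, or $\mu_*\ge\mu_a\ge\theta$ and the filter stopped on a fixed optimal arm. By Lemmas 4 and 5, this has probability at most $2/T$. The regret is thus $O(\ln^2T)$, even conditionally on the outcome of step 1.

**Clean regret.** All $\hat\mu_k$ are within $\delta$ of their means, except with probability $2Ke^{-2(\ln T)^{1/4}}$. By the previous paragraph, the exceptional event contributes $o(1)$ to the regret.

On its complement and for large $T$, arm $a$ is optimal, and for $k\ne a$,
$$\Delta_k-6\delta\le d_k\le\Delta_k,\qquad\theta-\mu_k\ge d_k.$$
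Step 1 costs $o(\ln T)$. Step 2 costs nothing and is passed with probability at least $1-T^{-2}$.

In $\mathrm{Filter}(k,\theta,d_k)$, the increments of $S$ are i.i.d., are at most $4d_k$, and have mean at least $2d_k^2$. By Wald's identity, the expected number of pulls of $k$ is at most
$$\frac{H+4d_k}{2d_k^2}=(1+o(1))\,\frac{1+(\lambda+4\Delta_k)b}{2\rho_\alpha(\lambda)\Delta_k^2}\,\ln T.$$
By Markov's inequality, the limit of $\ln^2T$ rounds is reached with probability $O(1/\ln T)$. Falling back therefore contributes $O(1)$.

The random order makes the agents exchangeable, so each makes a $1/V$ share of these pulls in expectation. All other pulls after step 1, outside the fallback, are of the optimal arm. Finally,
$$\frac{1+(\lambda+4\Delta_k)b}{\rho_\alpha(\lambda)}\le\Phi_\alpha(b)\Big(1+\frac{4\Delta_k}\lambda\Big).$$
Multiplying the pull counts by $\Delta_k/V$ and summing over $k$ proves the theorem. ∎
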